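# Agglomerative Bregman Clustering Is Inconsistent on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Run agglomerative clustering with a Bregman merge cost, for instance Ward's, on $n$ independent draws from a density on the real line. This paper shows that the output stays random as $n$ grows. For every positive, locally Lipschitz density, every smooth divergence, and every number of clusters $k\ge2$, no point attracts a cluster boundary with positive limiting probability. Under a moment condition, the top of the tree therefore has no population limit, and independent samples disagree on the top split.

## 1. Introduction

Given points $X_1,\dots,X_n$ and a convex function $f$, agglomerative Bregman clustering (Merugu, 2006; Telgarsky & Dasgupta, 2012) begins with singletons and repeatedly merges the two clusters minimizing

$$\Delta_f(A,B):=|A|\,\mathsf B_f(\mu_A,\mu_{A\cup B})+|B|\,\mathsf B_f(\mu_B,\mu_{A\cup B}).$$

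Here $\mu_A$ is the mean of $A$, and $\mathsf B_f(x,y)=f(x)-f(y)-f'(y)(x-y)$. The choice $f(x)=x^2$ gives the method of Ward (1963).

When the points are a sample, the top levels of the tree are usually read as a description of the population. This paper asks whether those levels converge to anything.

### 1.1. Large samples

For flat clustering the answer is classical: if the population has a unique optimal $k$-means clustering, the empirical optimum converges to it (Pollard, 1981). Two obstacles keep that theory from applying here.

**No population version.** The procedure starts from singletons, so it cannot be run on a density. There is no candidate limit to compare with.

**Many scales.** Each merge is irrevocable, and the last merges depend on decisions made at about $\log n$ different scales. One must determine whether sampling noise survives all of them.

### 1.2. Contribution

On the line, the noise survives.

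**Assumption 1.1.** The $X_i$ are independent draws from a density on an open interval $\Omega\subseteq\mathbb R$, possibly unbounded. The density and $f''$ are positive and locally Lipschitz on $\Omega$. ◇

Clusters on the line are contiguous. Thus the $k$-clustering has $k-1$ *boundaries*, the midpoints of the gaps between neighboring clusters.

**Theorem 1.2.** *Under Assumption 1.1, for every $k\ge2$ and compact $K\subset\Omega$ there is a constant $C$ such that, for all $\delta\in(0,1/2)$,*

$$\limsup_{n\to\infty}\ \sup_{y\in K}\ \Pr\big[\text{the $k$-clustering has a boundary within $\delta$ of }y\big]\le\frac{C}{\ln(1/\delta)}.$$

Let $b_n$ be the boundary of the 2-clustering. The cost of a clustering is the average divergence from a point to its cluster mean. Let $G(y)$ be the population cost of splitting at $y$.

**Corollary 1.3.** *Suppose also that $X_1$ and $f(X_1)$ are integrable.*

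1. *The laws of $b_n$ are tight in $\Omega$, and every subsequential limit is nonatomic.*
2. *For no $k\ge2$ do the boundaries of the $k$-clustering converge in probability, even along a subsequence.*
3. *If $b_n'$ comes from an independent sample, then $\lim_{\delta\downarrow0}\limsup_n\Pr[|b_n-b_n'|\le\delta]=0$.*
4. *If $G$ has at most countably many minimizers, then $\lim_{\delta\downarrow0}\limsup_n\Pr[\text{the 2-clustering costs at most }\inf G+\delta]=0$.*

**Example 1.4.** These results cover Ward's method on every finite mixture of univariate Gaussians, however well separated. They also cover the Itakura–Saito divergence on gamma data and the binary KL divergence on beta data. ◇

Section 2 describes greedy merging on the line. Section 3 proves that Ward's method on Poisson points is local: the clusters of size $\ell$ depend only on points at distance $O(\ell)$. Translation invariance then spreads out their boundaries. Section 4 transfers this conclusion to arbitrary densities and divergences. The appendices contain the remaining proofs.

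Dimensions above one remain open, as does convergence of $b_n$ in distribution.

### 1.3. Related work

Hartigan (1977; 1985) discussed the large-sample behavior of complete and average linkage heuristically, and the suspicion that greedy trees stay random goes back to that work. Positive results concern other procedures. Single linkage is consistent for high-density clusters on the line (Hartigan, 1981), and a robust variant is consistent in every dimension (Chaudhuri & Dasgupta, 2010).

Großwendt, Röglin & Schmidt (2019) proved that Ward's method is a constant-factor approximation on the line. Corollary 1.3 shows that the ratio does not tend to one even on Gaussian samples. Kuroda et al. (2026) show that Ward's method violates a consistency *axiom*, a deterministic property unrelated to sampling.

Lemma 2.3 is the familiar reciprocal nearest neighbor principle (see Murtagh, 1983). The use of reflection in Section 3 is modeled on duality arguments in percolation. The counting of near ties in Appendix C plays the role of a Wegner estimate in multiscale analysis.

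### 1.4. Notation

Points are sorted and indexed by consecutive integers. *Cut* $x$ lies between points $x$ and $x+1$. Cuts $x<y$ enclose the cluster $(x,y]$, of size $y-x$. Intervals are intervals of cuts, and rounding of lengths to integers is suppressed.

A *quadruple* $Q=(x_1<x_2<x_3<x_4)$ defines clusters $A,B,C$ of sizes $a,b,c$. Its *span* is $x_4-x_1$. In estimates, $C$ and $c_0$ denote large and small positive constants that may change from line to line.

One outside inequality is used: a sum of $m$ independent variables with densities at most $M$ has density at most $CM/\sqrt m$, with $C$ absolute (Bobkov & Chistyakov, 2014). It is called the *density bound* below.

## 2. Greedy merging on the line

**Definition 2.1.** A *cost* on a finite interval assigns a number $\Delta(x,y,z)>0$ to each triple $x<y<z$. It must be *monotone*: it does not decrease when $x$ decreases or $z$ increases. It must also be *generic*: triples with different $(x,z)$ have different values.

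A *state* is a set of cuts containing both ends. The *price* of a cut $y$ with neighbors $x,z$ is $\Delta(x,y,z)$, and the ends have price $\infty$. A *dip* is a cut cheaper than both its neighbors. A cluster *leans* toward its cheaper end, and a quadruple leans as its middle cluster does.

The *run* from a state, by default the set of all cuts, repeatedly deletes the cheapest cut. The price at deletion is the cut's *death time*, and the cut is *alive at time $t$* if this exceeds $t$. The clusters appearing in the run are its *nodes*. A state is *admissible* if its clusters are nodes, and *$t$-admissible* if it also contains every cut alive at time $t$. ◇

Prices never fall during a run, so cuts are deleted in order of death time.

**Proposition 2.2.** *Under Assumption 1.1, almost surely $\Delta_f((x,y],(y,z])$ is a cost, and agglomerative clustering is its run.*

**Lemma 2.3.** *Fix a cost and a run.*

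1. *Restarting from an admissible state deletes each of its cuts with the same neighbors as before. In particular, a price in an admissible state is at most the cut's death time.*
2. *Deleting a dip from an admissible state gives an admissible state, and the dip's price is its death time.*
3. *If $y$ is alive at time $t$, then up to time $t$ each side of $y$ evolves as it would alone.*

Consequently, distant points can matter only through long sequences of monotone prices.

**Definition 2.4.** An *extension* of a cost on $I$ is any cost on an interval containing $I$ that agrees with it on $I$. Call $I$ *rising at time $t$* if, for some extension, some $t$-admissible state has consecutive cuts $y_1<\dots<y_m$ such that $y_1\le\min I$, $y_m\ge\max I$, and their prices are increasing and at most $t$. *Falling* is the mirror image.

To *relax* a state on $I$ up to time $t$, repeatedly delete the leftmost dip of price at most $t$ that has two cuts of the state in $I$ on each side. ◇

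Whether $I$ is rising depends only on the relative order of $t$ and the costs inside $I$. A rising interval remains rising at later times, and its subintervals are rising.

**Lemma 2.5.** *Let $I_1,I_2\subset I$, with $I_1$ left of $I_2$. Suppose that at time $t$, $I_1$ is not rising and $I_2$ is not falling. Take a $t$-admissible state with two cuts in $I$ left of $I_1$ and two right of $I_2$, and relax it on $I$ up to time $t$. The cuts remaining between $I_1$ and $I_2$ are exactly those alive at time $t$. In particular, these cuts are the same for all extensions of the cost on $I$.*

## 3. Locality of Ward's method

In the *Poisson model*, the points $S_i$ have independent standard exponential gaps. From now on $\Delta$ is Ward's cost on these points, $\Delta(A,B)=\frac{ab}{a+b}(\mu_B-\mu_A)^2$. A quadruple leans left exactly when

$$D_Q:=\sqrt{\tfrac c{b+c}}\,(\mu_C-\mu_B)-\sqrt{\tfrac a{a+b}}\,(\mu_B-\mu_A)$$

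is positive. Call a stretch of points *$\tau$-even* if $|S_i-S_{i'}-(i-i')|\le\tau$ throughout it. On such a stretch,

$$|D_Q-(g_b(c)-g_b(a))|\le2\tau,\qquad g_b(a):=\tfrac12\sqrt{a(a+b)},\qquad g_b'\ge\tfrac12. \tag{1}$$

Up to noise, a cluster leans toward its smaller neighbor.

**Definition 3.1.** For $\ell\ge100$, a cost is *$\ell$-regular* on $I$ if, for adjacent clusters in $I$ with $a+b\le30\ell$,

$$\left|\sqrt{\tfrac{a+b}{ab}\,\Delta(A,B)}-\tfrac{a+b}2\right|\le\frac\ell{100}.\qquad\Diamond$$

**Lemma 3.2.** *Suppose a cost is $\ell$-regular on $I$. In every extension, each subinterval of $I$ of length $14\ell$ contains a cut alive at time $\ell^3$. Two such cuts at distance at least $14\ell$ from the ends of $I$ are at least $\ell/100$ apart.*

The next lemma says that a long increasing sequence of prices cannot evolve into a decreasing one.

**Lemma 3.3.** *There is a constant $M$ such that, for large $\ell$, an interval $I$ of length $M\ell$ has the following property with probability at least $0.98$. No extension of Ward's cost on $I$ has admissible states $R,P$ such that*

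- *$P\cap I\subseteq R$;*
- *all clusters of $R$ and $P$ meeting $I$ have sizes in $[\ell/100,448\ell]$;*
- *prices across $I$ increase in $R$ and decrease in $P$.*

Influence therefore cannot cross an interval in both directions. By reflection, each direction is often blocked.

**Theorem 3.4.** *There is a constant $K_0$ such that, for all $\ell\ge1$, an interval of length $K_0\ell$ is rising at time $\ell^3$ with probability at most $3/4$. The same holds for falling.*

**Definition 3.5.** A cut $x$ is *settled at scale $\ell$ with radius $\rho\ge30\ell$* if Ward's cost is $\ell$-regular on $[x-\rho,x+\rho]$ and, at time $\ell^3$, the interval $[x-\rho+2,x)$ is not rising and $(x,x+\rho-2]$ is not falling.

By Lemma 2.5, this window determines whether $x$ is alive at time $\ell^3$. Let $Z(\ell,\rho)$ be the set of settled cuts that are alive then. ◇

**Corollary 3.6.** *Membership of $x$ in $Z(\ell,\rho)$ depends only on gaps within $\rho$ of $x$. Elements of $Z(\ell,\rho)$ are at least $\ell/100$ apart, and $\Pr[x\in Z(\ell,\rho)]\le100/\ell$. All cuts in an interval of length $\rho$ are settled, except with probability $Ce^{-c_0\rho/\ell}+C\rho e^{-c_0\ell}$.*

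*Proof.* Lemma 3.2 gives the spacing, and stationarity then gives the probability of membership. For the last claim, cover the windows by stretches of length $\rho/4$. Apply Theorem 3.4 to disjoint subintervals of each stretch, and use a Chernoff bound for regularity. □

## 4. Changing the density and the divergence

Let $\varphi$ be the quantile function, and write the sorted sample as $\varphi(S_i/n)$. Fix $\mathcal I=[u_-n,u_+n]$, where $0<u_-<u_+<1$ and $K\subset(\varphi(u_-),\varphi(u_+))$.

For $m\le u_+n$, the density of $(S_1,\dots,S_m)$ relative to the Poisson model is

$$\frac{n!}{(n-m)!\,n^m}\,(1-S_m/n)_+^{\,n-m}\,e^{S_m}\le C, \tag{2}$$

by Stirling's formula. The mean value theorem gives, for adjacent clusters,

$$\Delta_f(A,B)=\frac{f''(\varphi(\zeta))\,\varphi'(\zeta')^2}{2n^2}\,\Delta(A,B), \tag{3}$$

where $n\zeta,n\zeta'$ lie in the range of the $S_i$ on $A\cup B$.

So at scale $\ell$, the two costs compare neighboring prices differently only when those prices are within a factor $1+O(\ell/n)$. There are about $n/\ell$ comparisons at that scale. Disagreements are thus to be expected at a constant rate per scale, and they cannot simply be excluded. The proof shows instead that a reversed comparison produces a state that ordinary samples produce far more often.

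The transfer goes through hybrids, which use Ward's cost first and $\Delta_f$ afterwards. Set

$$\ell_0=n^{1/100},\quad t_0=0,\quad L_0=\ell_0^8,\quad j_q=\ln(n/\ell_q).$$

For $q\ge1$, the scale $\ell_q\in[2\ell_{q-1},3\ell_{q-1}]$ is chosen below, and $t_q=\ell_q^3$ and $L_q=j_q^{A_0}\ell_q$, with $A_0$ a large constant. Let $\mathcal I_q$ be $\mathcal I$ shortened by $L_0+\dots+L_q$ at each end.

**Definition 4.1.** Run Ward's method on the points $S_i$ of $\mathcal I$. Let $\Pi_0$ contain all cuts of the sample. Obtain $\Pi_q$ from $\Pi_{q-1}$ by merging each time-$t_q$ Ward cluster contained in $\mathcal I_q$. Given $s>0$, let $\mathcal O(\Pi)$ be the set of cuts alive at time $sn$ in the $\Delta_f$-run from $\Pi$. ◇

**Proposition 4.2.** *Fix $s>0$. If $n$ and $j_q$ exceed suitable constants, then $\ell_{q+1}$ can be chosen deterministically so that the laws of $\mathcal O(\Pi_q)$ and $\mathcal O(\Pi_{q+1})$ are within $Cj_q^{-2}$ in total variation.*

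*Proof of Theorem 1.2.* Take a subinterval of $\mathcal I$ of length $\kappa n$, with $\kappa$ a small constant. By (3), with probability tending to one, a constant multiple of $n^2\Delta_f$ is $\kappa n/(100k)$-regular there. Lemma 3.2 then provides $s>0$ such that at least $k$ interior cuts are alive at time $sn$. On this event, the cuts of the $k$-clustering belong to $\mathcal O(\Pi_0)$.

It suffices to treat small $\delta$. Let $q$ be the last index with $\ell_q\le\sqrt\delta\,n$. Successive $j_q$ differ by at least $\ln2$. By Proposition 4.2, replacing $\mathcal O(\Pi_0)$ with $\mathcal O(\Pi_q)$ therefore changes probabilities by at most $C/\ln(1/\delta)$.

With probability tending to one, uniformly in $y\in K$, a boundary within $\delta$ of $y$ has its cut in a deterministic interval $U$ of length $C\delta n$, well inside $\mathcal I_q$. Put $\rho=\delta^{1/4}n$. By Corollary 3.6 and (2), all cuts of $U$ are settled at scale $\ell_q$, except with probability $C\exp(-c_0\delta^{-1/4})+o(1)$. When they are,

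$$\mathcal O(\Pi_q)\cap U\subseteq\Pi_q\cap U\subseteq Z(\ell_q,\rho).$$

The last set meets $U$ with probability at most $C|U|/\ell_q\le C\sqrt\delta$. □

## A. Proofs for Section 2

*Proof of Proposition 2.2.* The Bregman bias-variance identity gives

$$\Delta_f(A,B)=\min_z\ a\,\mathsf B_f(\mu_A,z)+b\,\mathsf B_f(\mu_B,z). \tag{4}$$

Also, $\mathsf B_f$ increases when either argument moves away from the other.

Suppose $\mu_A<\mu_B<\mu_C$, and let $z=\mu_{A\cup C}$. If $z\ge\mu_B$, then $\Delta_f(A,C)>a\,\mathsf B_f(\mu_A,\mu_B)\ge\Delta_f(A,B)$. Otherwise, symmetrically, $\Delta_f(A,C)>\Delta_f(B,C)$. So only adjacent clusters merge.

Now extend $B$ rightward to $B'$, and let $z=\mu_{A\cup B'}$. If $z\ge\mu_B$, the same bound gives $\Delta_f(A,B')\ge\Delta_f(A,B)$. If $z<\mu_B$, this follows from (4) term by term. Monotonicity on the left is symmetric.

Finally, if two triples have different $(x,z)$, one of them involves an extreme point that the other omits. Its cost is strictly monotone in that point, so equality has probability zero. □

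*Proof of Lemma 2.3.* (1) Let $\Pi$ be admissible. Suppose the run, in state $\Gamma$, deletes $y\in\Pi$ with neighbors $x,z$. Nodes are nested or disjoint, so $(x,z]$ is a union of clusters of $\Pi$. Thus $y$ has the same neighbors in $\Pi\cap\Gamma$, while other prices there are no smaller than in $\Gamma$. The states $\Pi\cap\Gamma$ therefore form the run from $\Pi$.

(2) Restart from the given state. While the dip and its neighbors remain, its price is constant and theirs cannot fall. So it is deleted first among the three.

(3) While $y$ remains, prices on one side do not depend on the other side. □

*Proof of Lemma 2.5.* By Lemma 2.3, relaxation preserves $t$-admissibility. Consider a remaining cut between $I_1$ and $I_2$, and suppose its price is at most $t$. Passing repeatedly to a cheaper neighbor leads to the second or the penultimate cut of the state in $I$, since no eligible dip remains. Then $I_1$ is rising or $I_2$ is falling, a contradiction. So the price exceeds $t$, and the cut is alive.

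For the last claim, relax the state containing all cuts. This uses only the cost on $I$. □

## B. Proofs for Section 3

*Proof of Lemma 3.2.* Suppose $[m-7\ell,m+7\ell]\subseteq I$ has no cut alive at time $\ell^3$. Follow the cluster of point $m$ until its size first reaches $4\ell$. It retains an end $x$ within $4\ell$ of $m$, say its right end. When $x$ is later deleted, let $B,C$ be the next two clusters on its right.

Adjacent clusters of sizes $4\ell$ and $\ell$ cost more than $\ell^3$, so monotonicity gives $b<\ell$. The price of $x$ is at least $\frac45b(1.99\ell)^2$. If $c<\ell$, the price of $x+b$ would be at most $b(1.01\ell)^2$, which is smaller. Hence $c\ge\ell$. Once $x$ is deleted, $x+b$ has price above $\ell^3$, a contradiction.

For the spacing, a cluster of size $b<\ell/100$ beside one of size at most $14\ell$ gives a price of at most $b(7.1\ell)^2<\ell^3$. □

*Proof of Lemma 3.3.* Near ties make (1) too coarse here. The proof finds a window in which the noise has a useful shape.

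**Tilted windows.** Call a window of length $10^6\ell$ *tilted* if, indexing from its start,

$$\big|S_i-S_0-i+\sqrt\ell\,(e^{\alpha i/\ell}-1)\big|\le\kappa\sqrt\ell$$

throughout. Here $\alpha$ is a large constant and $\kappa$ a small one.

Consider a quadruple in a tilted window, with sizes in $[\ell/100,1000\ell]$. Put $E=\ell^{3/2}e^{\alpha x_4/\ell}/\alpha$. The average of $\sqrt\ell\,e^{\alpha i/\ell}$ over $C$ is $(1-e^{-\alpha c/\ell}+o(1))E/c$. Over $A$ or $B$ it is at most $1000\alpha e^{-\alpha/100}E/c$. Choosing $\alpha$ and then $\kappa$ therefore gives, for large $\ell$,

$$\mu_B-\mu_A=\tfrac{a+b}2\pm0.01E/c,\qquad \mu_C-\mu_B=\tfrac{b+c}2-(1\pm0.01)E/c.$$

Since $E/c=O(\sqrt\ell)$, the sign of $c-a$ decides the leaning when $|c-a|>\ell^{2/3}$. Otherwise linearize $g_b$, using $g_b'(c)=(2c+b)/(4\sqrt{c(c+b)})$. In both cases,

$$c-a>\frac{4.4E}{2c+b}\ \Longrightarrow\ Q\text{ leans left}\ \Longrightarrow\ c-a>\frac{3.6E}{2c+b}. \tag{5}$$

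By Donsker's theorem and the full support of Wiener measure, a window is tilted with probability bounded away from zero. Choose $M$ so that, with probability at least $0.98$ for large $\ell$, the interval $I$ is $\ell^{2/3}$-even and contains $10^7$ disjoint tilted windows. Suppose that $R,P$ exist on this event.

**Choosing a window.** Let $a_i$ be the cluster sizes of $R$. These clusters lean left, so by (1) the sums $a_i+a_{i+1}$ have total decrease $o(\ell)$ across $I$. The sums are at most $896\ell$. Hence in some tilted window they vary by at most $\ell/10^4$. Work in that window, and call the clusters of $R$ *generation 0*.

**Each generation pairs off.** Let $y_i$ be the cuts of a generation whose clusters all lean left. Restart the run from an admissible state containing these clusters. Monotonicity gives two facts.

- The cut $y_{i+1}$ cannot be deleted while $y_{i-1},y_i$ remain.
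- The cut $y_i$ cannot be deleted when $y_{i-1}$ is gone and $y_{i+1},y_{i+2}$ remain. Indeed, the two clusters preceding $(y_i,y_{i+1}]$ are together larger than the one following it, so (5) makes it lean right.

Call a cut *early* if it is deleted before both neighbors. If $y_i$ is not early, the first fact shows that $y_{i-1}$ is deleted before it. The two facts then force $y_{i+1}$ to be early. So early cuts alternate. Apart from a few clusters at each end, the generation pairs off into nodes, which form the next generation. Sizes within each new generation agree to within one percent.

**The next generation leans left.** Take six consecutive clusters of sizes $a_1,\dots,a_6$ forming three pairs, and put $\sigma=a_5+a_6$. By (5), $a_{i+2}>a_i$ for each $i$, and

$$(a_5+a_6)-(a_1+a_2)>a_6-a_4>\frac{3.6E}{2\sigma}>\frac{4.4E}{2\sigma+a_3+a_4}.$$

By (5) again, the middle pair leans left.

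**Contradiction.** Continue until sizes exceed $448\ell$, which takes at most 16 generations. The last generation still covers the middle half of the window. Every cluster of $P$ there is a node and a union of clusters of $R$, so it belongs to some generation.

Let $\gamma_i$ be these generations, in order. The clusters of $P$ lean right, so (5) gives $\gamma_{i+2}\le\gamma_i$. There are over 1000 clusters and at most 32 strict drops. Hence four consecutive generations read $\gamma,\gamma',\gamma,\gamma'$.

If $\gamma\ne\gamma'$, some cluster lies between two of higher generation, which leaves no room for its sibling. If $\gamma=\gamma'$, the middle clusters lean left. Both are impossible. □

*Proof of Theorem 3.4.* Let $\Lambda(\ell)$ be the least length at which the probability of rising at time $t=\ell^3$ is at most $3/4$. It is finite, since a cut whose gap exceeds $\sqrt{2t}$ always has price above $t$. It is nondecreasing in $\ell$. By reflection, rising and falling have equal probability. It suffices to show, for large $\ell$, that

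$$\Lambda(32\ell)\le16\Lambda(\ell)+C\ell. \tag{6}$$

Form $I$ from eight disjoint intervals of length $\Lambda(\ell)$, a middle part of length $(2M+2000)\ell$, and eight more such intervals, with two extra cuts at each end. With probability above $1/2$, all of the following hold:

- At time $t$, one of the left eight is not rising, and one of the right eight is not falling.
- The middle is both $\ell$-regular and $32\ell$-regular.
- Lemma 3.3 holds for the interval of length $M\ell$ just left of the center, and its mirror image holds just right of the center.

On this event, $I$ is not both rising and falling at time $t'=(32\ell)^3$, as shown next. By symmetry, each then has probability at most $3/4$, which proves (6).

Relax all cuts on $I$ up to $t$, and then up to $t'$. The resulting state $R$ is $t'$-admissible in every extension. By Lemmas 2.5 and 3.2, its clusters meeting the two central intervals have sizes in $[\ell/100,448\ell]$.

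Suppose $y_1<\dots<y_m$ witnesses that $I$ is rising at time $t'$. Relaxation deletes none of these cuts. For if $y_i$ were the first, nestedness of nodes would force its neighbors to be $y_{i-1},y_{i+1}$. Then $y_i$ would have the same price as in the witness, and $y_{i-1}$ a price no larger than in the witness. So $y_i$ would not be a dip. The same argument applies to a falling witness.

All prices of $R$ inside $I$ are at most $t'$. Indeed, a dearer cut would be alive at time $t'$, hence in the witness, where its price would be no smaller. So $R$ has no eligible dip, and its prices first increase and then decrease.

They therefore increase across the left central interval or decrease across the right one. In the first case, Lemma 3.3 excludes a falling witness. In the second, its mirror image excludes a rising witness. □

## C. Proof of Proposition 4.2

### C.1. Blocks and ties

Write $\ell,j,L,t$ for $\ell_q,j_q,L_q,t_q$, and $\ell',t'$ for $\ell_{q+1},t_{q+1}$. Let $\psi(u)=n\varphi(u/n)$. Outside a fixed compact neighborhood of the relevant quantiles, extend $\varphi$ affinely and $f$ quadratically. This affects the sample points of $\mathcal I$ with exponentially small probability, and it ensures $1/C\le\psi'\le C$.

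The *record* of a state consists of its cuts in $\mathcal I$, the sums of $\psi(S_i)$ over its clusters there, and the first and last points of $\mathcal I$. The record and the outside sample determine $\mathcal O$. Given those two points, the outside sample is independent of the inside. By (2), it therefore suffices to work in the Poisson model and construct a state $\Pi^*$ with two properties.

- **(i)** Except with probability $j^{-2}$, $\Pi^*$ is admissible for the $\Delta_f$-run from $\Pi_q$, and the removed cuts have death time at most $Ct'/n^2$.
- **(ii)** The records of $\Pi^*$ and $\Pi_{q+1}$ are within $Cj^{-2}$ in total variation.

For large $j$, $Ct'/n^2<sn$. So (i) and Lemma 2.3 give $\mathcal O(\Pi^*)=\mathcal O(\Pi_q)$.

Set

$$\tau=j\sqrt\ell,\qquad v=\ell/10^4,\qquad \lambda=v/\sqrt j,\qquad \lambda_*=\ell/j^4.$$

The *interior* of an interval consists of its cuts at distance at least $3j^2\ell$ from the ends. An interval is *tame* if its stretches of length $300\ell$ are $\tau$-even, and every interior cut is settled at scales $\ell',\ell,\lambda,\lambda_*$, with radius $j^2$ times the scale. By Corollary 3.6 and the maximal Bernstein inequality, $\mathcal I$ is tame except with probability $e^{-c_0j^2}$.

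Call a triple or quadruple *short* if its span is at most $200\ell$. In a tame interval, four consecutive cuts of a $t'$-admissible state form a short quadruple, by Lemma 3.2.

Let $\varepsilon=C_1\ell/n$. A *tie* is a short quadruple of cuts alive at time $t$ whose two Ward prices are within a factor $e^\varepsilon$. By (3), $C_1$ can be chosen so that, in a tame interval, $\Delta$ and $\Delta_f$ lean the same way on all other short quadruples of such cuts. A tie in a tame interval satisfies

$$|D_Q|\le C\varepsilon\ell. \tag{7}$$

Tile $\mathcal I_{q+1}$ with *blocks* of length $L$, leaving a margin of length between $L$ and $2L$ at each end. The first and last $10j^2\ell$ points of a block are its *end zones*.

Run Ward's method on a block alone up to time $t'$. The block's *summary* $Y$ consists of its end-zone points, the remaining cuts, and the sums of $\psi(S_i)$ over the clusters. Given a tie $Q$, let $\Delta^+$ multiply all prices of $x_3$ by $e^{2\varepsilon}$, and let $\Delta^-$ do the same for $x_2$. Then $Q$ leans left under $\Delta^+$ and right under $\Delta^-$. Almost surely these are costs, and their runs agree with Ward's up to time $t$. They remain regular in a tame block. Call their summaries $Y^+$ and $Y^-$.

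**Lemma C.1.** *One can choose $\ell'$ and declare certain blocks* clean, *according to their own points, so that the following hold.*

1. *A clean block is tame and has a marked tie outside its end zones. Among cuts alive at time $t$, passing to $\Delta^\pm$ changes the leaning of no other short quadruple, and moves the price of no short triple across $t'$.*
2. *Except with probability $j^{-2}$, $\mathcal I$ is tame and every tie in $\mathcal I_q$ is marked.*
3. *Let $\mathcal A$ be the event that a given block is clean and $Y^+\ne Y^-$. There are numbers $p,\theta$ with $p\theta n/L\le j^{-4}$ such that, given any preceding points,*
$$\Pr[\mathcal A]\le p,\qquad \Pr[\mathcal A,\ Y^\pm\in\mathcal S]\le\theta\Pr[Y\in\mathcal S]\quad\text{for all measurable }\mathcal S.$$

Part 1 implies that $Y$ equals one of $Y^\pm$. It also implies:

$$\text{on }\mathcal A,\ \text{by time }t',\ \Delta^+\text{ deletes }x_2\text{ and }\Delta^-\text{ deletes }x_3. \tag{8}$$

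Indeed, if $\Delta^+$ keeps $x_2$, then none of its deletions relies on the leaning of $Q$. Each is then also a dip for $\Delta^-$, and Lemma 2.3 gives $Y^+=Y^-$. The other case is symmetric.

### C.2. Deduction of the proposition

In each clean block, choose the modification under which the marked tie leans as it does for $\Delta_f$. Let $\Delta^*$ be the resulting cost on $\mathcal I$, and let $Y^*$ be the resulting block summaries. Obtain $\Pi^*$ from $\Pi_q$ by merging the time-$t'$ clusters of $\Delta^*$ contained in $\mathcal I_{q+1}$.

Work on the event in Lemma C.1(2). Relax the time-$t$ state on $\mathcal I_q$ up to $t'$, using $\Delta^*$. Every comparison used agrees with $\Delta_f$. So each deletion is also of a $\Delta_f$-dip, of price at most $Ct'/n^2$. By Lemma 2.5, applied near the ends of $\mathcal I_q$, this relaxation forms every cluster merged in $\Pi^*$. Lemma 2.3 gives (i).

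On the same event, a single map recovers the record of $\Pi_{q+1}$ from the $Y$'s and that of $\Pi^*$ from the $Y^*$'s, given the points outside the blocks:

- A cut in a margin, or within $5j^2\ell$ of a block end, is settled by a window whose points are all retained and whose cost is unmodified.
- Every other cut in a block has the same status as in the run on that block alone, by Lemma 2.5.
- The state beyond the outermost merged clusters is determined by outside points, by Lemma 2.3(3).
- All required sums follow from the recorded sums and the end-zone points.

Given the preceding points, the laws of $Y^*$ and $Y$ differ by $\nu^*-\nu$, where $\nu^*,\nu$ are their parts on $\mathcal A$. By Lemma C.1(3), each part has mass at most $p$ and is at most $2\theta$ times the law of $Y$. Hence

$$\mathrm{KL}(Y^*\,\|\,Y)\le\chi^2(Y^*\,\|\,Y)\le4p\theta.$$

A block depends on the past only through the preceding point, which the summaries retain. The chain rule therefore bounds the total KL divergence by $4j^{-4}$. Pinsker's inequality gives (ii). □

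### C.3. Proof of Lemma C.1 for $q\ge1$

Put $w=C(\varepsilon\ell+\tau)$, $\eta=j^{-3A_0}$ and $\beta=e^{-\sqrt j}$. Since $\ell\ge n^{1/100}$, we have $w\le\ell e^{-j/300}$. By (1), the constant in $w$ can be chosen so that on $3\tau$-even stretches ties have $|a-c|\le w$, and quadruples with $|a-c|>w$ lean toward the smaller neighbor.

Call a cut *fine* if it is alive at time $\lambda^3$. Exponents written $j^C$ below do not depend on $A_0$.

**Cuts can be moved.** Divide the cuts into *cells* of length $\eta\ell$. For the cell starting at $o$, put

$$V=[o-2v,o+3v],\qquad V^+=[o-5v,o+5v].$$

Let $\mathcal E_0$ be the event that $V$ is $\tau$-even and all cuts in $V^+$ are settled at scale $\lambda$ with radius $v$. Let $\mathcal E$ be the event that $\mathcal E_0$ holds and the cell contains a fine cut $\xi$, necessarily unique. Let $T$ consist of three items:

- the sum of the gaps in $V$;
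- the sum of $\psi(S_i)$ over the points between those gaps;
- the set of cells containing a fine cut of $V^+$.

A *fiber* is the set of configurations in $\mathcal E$ with given $T$ and given gaps outside $V$. Let $\pi$ be the conditional law of $\xi$ on the fiber. Call the cell *stuck* if $\mathcal E_0$ fails, or if $\mathcal E$ holds and one of the following fails:

$$\pi[\xi-2w,\xi+2w]\le\beta^2,\qquad \pi(-\infty,\xi]\ge2\beta,\qquad \pi[\xi,\infty)\ge2\beta. \tag{9}$$

This event depends only on gaps up to $o+6v$. We claim that

$$\Pr[\text{stuck}]\le e^{-c_0\sqrt j}. \tag{10}$$

Failure of $\mathcal E_0$ obeys such a bound by Corollary 3.6 and Bernstein's inequality. Each tail condition in (9) fails with probability at most $2\beta$, as it would for any real random variable.

For the first condition, fix the gaps outside $V$ and an interval $U$ of length at most $4w$ in the cell. The event that $Z(\lambda,v)$ meets $U$ has probability at most $Cw/\lambda$, and it depends only on gaps in $[o-2v,o+2v]$. Given those gaps, the remaining $v$ gaps make the first coordinate of $T$ have density at most $Cv^{-1/2}$. Given also their total, which is of order $v$ on $\mathcal E$, the points between them are independent and uniform. By the density bound, the second coordinate then has density at most $Cv^{-3/2}$.

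Thus the measure $\Pr[\mathcal E,\ \xi\in U,\ T\in\cdot\,]$ has density at most $Cw/(\lambda v^2)$ with respect to Lebesgue times counting measure. The first condition can therefore fail only where $\Pr[\mathcal E,\ T\in\cdot\,]$ has density below $Cw/(\lambda v^2\beta^2)$.

On $\mathcal E$, the two real coordinates of $T$ lie in a rectangle of area $Cv\tau^2$. The third takes $e^{O(\sqrt j\ln j)}$ values, since $V^+$ has $O(\sqrt j)$ fine cuts. The failure probability is at most

$$\frac{Cw\tau^2}{\lambda v\beta^2}\,e^{O(\sqrt j\ln j)}\le e^{-j/300+o(j)}.$$

This proves (10).

**Clean blocks.** Declare a tame block clean if it has a tie $Q$ outside its end zones such that:

- **(a)** no other quadruple of interior fine cuts with span at most $300\ell$ has $|a-c|\le10\eta\ell$;
- **(b)** no short triple of interior fine cuts has price within $j\eta\ell^3$ of $t'$;
- **(c)** the cells of $x_2$ and $x_3$ are not stuck.

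Part 1 follows from (a), (b) and (1).

**Counting ties.** On the tame event, fine cuts in $\mathcal I_q$ belong to $Z_*=Z(\lambda_*,j^2\lambda_*)$, and ties have $a,b,c\ge\ell/100$. Fix such a quadruple. Each gap in the middle third of its last cluster has coefficient at least $c_0$ in $D_Q$. Condition on everything except at least $\ell/400$ of those gaps. By the density bound, (7) has probability at most

$$\min(1,C\varepsilon\sqrt\ell)\le Cj\varepsilon\ell/w. \tag{11}$$

Now fix $x_1,x_2,x_3$ and all gaps up to $x_3+7v$. There are $O(w)$ choices of $x_4$. Each belongs to $Z_*$ with probability at most $100/\lambda_*$, independently of the fixed gaps and of the middle third. By (11), the expected number of these choices that lie in $Z_*$ and satisfy (7) is at most $j^C\varepsilon$.

By the spacing of $Z_*$, at most $j^C$ of its short triples start in any interval of length $\ell$. Hence the expected number of ties, in a tame environment, starting in an interval of length $m\ge\ell$ is at most

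$$j^Cm/n. \tag{12}$$

There are four ways for a tie to be unmarked.

*It meets an end zone or is not inside a block.* By (12), the expected number of such ties is at most $j^C(j^2\ell/L+L/n)$.

*It violates (a).* There are at most $Cn\ell^2w$ choices of $Q$. If the other quadruple has $m\in\{1,2,3,4\}$ cuts outside $Q$, it has at most $C\eta(L/\ell)\ell^m$ choices. All the cuts are $\lambda/100$ apart, so their windows for $Z_*$ are disjoint, and these windows leave enough gaps for (11). The expected number is at most

$$\sum_{m=1}^4 Cn\ell^2w\cdot\eta\frac L\ell\,\ell^m\cdot\Big(\frac{100}{\lambda_*}\Big)^{4+m}\cdot\frac{j\varepsilon\ell}w\ \le\ j^C\eta\,\frac L\ell.$$

*It violates (b).* A block has at most $j^CL/\ell$ relevant triples. Each excludes an $O(j\eta)$ fraction of the choices $\ell'\in[2\ell,3\ell]$. The ties, the triples, and the proof of (12) do not involve $\ell'$. By averaging, some deterministic $\ell'$ makes the expected number at most $j^C\eta L/\ell$.

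*It violates (c).* Being stuck is determined by gaps up to $x_3+7v$. Each of the at most $n/(\eta\ell)$ cells meets at most $j^C$ short triples of $Z_*$. The conditional count above and (10) give at most $j^C\eta^{-1}e^{-c_0\sqrt j}$.

Taking $A_0$ large, and then $j$ large, proves part 2. Also, (12) allows $p=j^CL/n$.

**Both resolutions are common.** Take a configuration $\omega\in\mathcal A$ whose marked tie has $x_2=\xi$ in a given cell. Let $\tilde\omega$ be another configuration in its fiber, with cut $\tilde\xi$ in that cell.

On each side of $V$, the interval $V^+$ contains a fine cut settled by a window avoiding the gaps of $V$. By Lemma 2.3(3), the two configurations have the same fine cuts outside $V^+$. Inside $V^+$, their fine cuts correspond cell by cell, and so move by at most $\eta\ell$. Stretches of length $300\ell$ in $\tilde\omega$ are $3\tau$-even. By (a) and (b), this correspondence preserves the leaning of every short quadruple except possibly $Q$, and it moves no short triple's price across $t'$.

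Suppose $\tilde\xi<\xi-2w$. Then the image of $Q$ leans left. Starting from the fine cuts, every deletion of the $\Delta^+$-run on $\omega$ up to time $t'$ corresponds to a Ward dip for $\tilde\omega$. So the two time-$t'$ states correspond.

Neither state has a cut in $V^+$. Indeed, $x_2$ is deleted by (8), and the other fine cuts there died by time $t$, by the spacing in Lemma 3.2. The two states are therefore equal. Their cluster sums agree because $T$ is fixed. Hence

$$Y(\tilde\omega)=Y^+(\omega).$$

By (9), such $\tilde\omega$ have conditional probability at least $\beta$.

On the other hand, if $\tilde\omega\in\mathcal A$, then (a) forces its marked tie to be the image of $Q$. So $|\tilde\xi-\xi|\le2w$, which has conditional probability at most $\beta^2$.

Thus, on every fiber containing such an $\omega$ with $Y^+(\omega)\in\mathcal S$, the event $\mathcal A$ has probability at most $\beta$ times that of $\{Y\in\mathcal S\}$. Integrating over fibers and summing over cells proves the bound for $Y^+$, with $\theta=C\beta L/(\eta\ell)$. For $Y^-$, move $x_3$ to the right instead. Finally, $p\theta n/L\le j^{C+4A_0}e^{-\sqrt j}\le j^{-4}$. □

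### C.4. Proof of Lemma C.1 for $q=0$

Here $\ell=n^{1/100}$, $L=\ell^8$, and all cuts are alive at time $t=0$. Take $\ell'=2\ell$. Declare a tame block clean if it has a tie $Q$ outside its end zones and each of the following quantities in the block is at least $n^{-1/4}$:

- every gap;
- $|D_{Q'}|$, for every other short quadruple $Q'$;
- $|\sqrt{\Delta(x,y,z)}-\sqrt{t'}|$, for every short triple.

Part 1 follows because $\varepsilon\ell^{3/2}=o(n^{-1/4})$.

**Counting ties.** The gap at $x_3$ has coefficient at least $(200\ell)^{-1/2}$ in $D_Q$. So (7) has probability at most $C\ell^{5/2}/n$, and the expected number of ties per starting position, on the tame event, is at most $\ell^6/n$. This allows $p=L\ell^6/n$. The expected number of ties meeting end zones or not inside blocks is $O(j^2/\ell+\ell^{14}/n)$.

Each listed quantity has the form $|D'-\text{constant}|$, with $D'$ linear in the points. The coefficients of $D'$ jump only at its own three or four cuts. Those of $D_Q$ jump by at least $1/(200\ell)$ at each cut of $Q$. Choose a cut $x$ of $Q$ at which $D'$ has no jump. Raising $S_x$ and lowering $S_{x+1}$ equally changes $D_Q$ at rate at least $1/(200\ell)$, and leaves $D'$ fixed. This move affects three gaps.

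Moreover, some gap has coefficient at least $(200\ell)^{-1/2}$ in $D'$. So the matrix of gap coefficients of $(D_Q,D')$ has a $2\times2$ minor of absolute value at least $c_0\ell^{-3/2}$. Their joint density is therefore at most $C\ell^{3/2}$. Summing over $Q$ and $D'$ bounds the expected number of remaining unmarked ties by

$$C\,n\ell^3\cdot L\ell^3\cdot\ell^{3/2}\cdot\frac{\ell^2}n\cdot n^{-1/4}=O(n^{-0.07}).$$

This proves part 2.

**Both resolutions are common.** Fix $Q$ and put $x=x_2$. Condition on all points except $S_x,S_{x+1}$, and on $\psi(S_x)+\psi(S_{x+1})$. The conditional density of $S_x$ is proportional to $1/\psi'(S_{x+1})$, so it is constant up to bounded factors. Along this fiber, $D_Q$ increases with $S_x$ at rate at least $1/(200\ell)$. Thus (7) confines $S_x$ to an interval of length $C\ell^3/n$.

Take $\omega\in\mathcal A$ with marked tie $Q$, and raise $S_x$ by any amount in $[n^{-1/3},2n^{-1/3}]$ along the fiber. Then $Q$ leans left, while the listed quantities change by $O(n^{-1/3})$. The points stay ordered, and Ward's run makes the same deletions as the $\Delta^+$-run on $\omega$. By (8), it deletes $x$, so its summary is $Y^+(\omega)$.

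The ratio of the two conditional probabilities is at most $C\ell^3n^{-2/3}$. The same move at $x_3$ handles $Y^-$. Summing over $Q$ gives $\theta=C\ell^{14}n^{-2/3}$, and $p\theta n/L=C\ell^{20}n^{-2/3}\le j^{-4}$. □

## D. Proof of Corollary 1.3

By the proof of Theorem 1.2, the final merge costs more than $sn$ with probability tending to one. Suppose its smaller side $A$ has at most $\kappa n$ points. Taking $z=\mathbb EX_1$ in (4) and using convexity bounds its cost by

$$\sum_{i\in A}\mathsf B_f(X_i,z)+n\,\mathsf B_f(\mu_B,z).$$

By integrability and the law of large numbers, for small $\kappa$ this is below $sn$ for all such $A$, with probability tending to one. So the laws of $b_n$ are tight in $\Omega$. Theorem 1.2 and the portmanteau theorem exclude atoms in their limits, which proves part 1.

The boundaries are symmetric functions of the sample. Any limit in probability is therefore deterministic, by the Hewitt–Savage law. Since $b_n$ is one of the boundaries, its limit laws would then have finite support, contrary to part 1. This proves part 2.

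Two independent draws from a nonatomic law almost surely differ, which gives part 3 by passing to subsequences.

Finally, the empirical cost of splitting at $y$ converges to the continuous function $G(y)$, uniformly on compact subsets of $\Omega$. Every limit law of $b_n$ gives zero mass to the countably many minimizers of $G$. This gives part 4. □
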